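# A convergent interior point algorithm for convex programming with a square-root iteration bound for polynomial objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a twice continuously differentiable convex function over $\{x\in\mathbb R^n \mid Ax=b,\ x\ge0\}$, given a strictly feasible primal–dual point. Monteiro proved that a class of potential reduction algorithms closes the duality gap of this problem. His theorem gives no rate, and shows neither that the iterates converge nor that the potential tends to $-\infty$. We present a different interior point algorithm which, under the same assumptions, returns a strictly feasible primal–dual point with gap at most $\varepsilon$. As $\varepsilon\to0$, the returned points converge to a single primal–dual solution and their potential tends to $-\infty$. When the objective is a convex polynomial of degree at most $d$, the algorithm takes $O(d^8\sqrt n\log(1/\varepsilon))$ iterations, the other data entering only through the logarithm. The square-root bound of convex quadratic programming thus extends to every fixed degree, without self-concordance or nondegeneracy assumptions. The algorithm is deterministic, and for polynomials of fixed degree each iteration has polynomial arithmetic cost.

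*AMS Subject Classification:* 90C25, 90C51, 65K05.

*Keywords:* Interior point methods; Convex programming; Convex polynomials; Global convergence; Iteration complexity; Armijo stepsize rule

## 1. Introduction

Since the work of Renegar [21], the benchmark for an interior point method has been a bound of $O(\sqrt n\log(1/\varepsilon))$ iterations. This bound was soon carried from linear to convex quadratic programming [13, 16]. Much less is known for

$$(\mathrm P)\qquad \min\{f(x)\mid Ax=b,\ x\ge0\}$$

with a general smooth convex objective. The available results fall into four groups.

(a) Global convergence without a rate (e.g., [15, 17]).

(b) Square-root bounds under conditions on the variation of the Hessian, such as self-concordance or a scaled Lipschitz condition (e.g., [19, 24]).

(c) Bounds polynomial in $1/\varepsilon$ under Lipschitz assumptions. Examples are the $\tilde O(\varepsilon^{-2/3})$ barrier method of Hamad and Hinder [9] and the $O(\varepsilon^{-2/7})$ oracle bound of accelerated Newton methods [6].

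(d) Square-root bounds based on the universal or the entropic barrier [5, 19]. These barriers are defined by integrals over convex bodies, and their implementations rely on random sampling [1, 2].

Our starting point is the main theorem of Monteiro [15, Theorem 2.1]. For every $C^2$ convex $f$, it shows that primal–dual potential reduction with the Armijo rule drives the duality gap to zero, and that every limit point is optimal. Monteiro points out that his argument does not show that the potential tends to $-\infty$.

In Section 2 we describe an algorithm for which stronger conclusions hold under the same assumptions. Its primal–dual outputs converge as the tolerance tends to zero, and their potential tends to $-\infty$. These facts are comparatively simple. Our main contribution is that the same algorithm attains the square-root bound for every convex polynomial, with a constant polynomial in the degree. Convex polynomials do not belong to group (b), as an example in Section 5 shows.

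The algorithm replaces $f(x)$ by an average of $f(x+C\xi)$ over a fixed distribution of $\xi$. The matrix $C$ is an additional variable with its own logarithmic barrier. In Section 3 we prove that, for polynomials, the Hessian of the resulting function is stable around its minimizer, in a neighborhood whose size depends only on the degree. The key is a dimension-free Markov-type inequality for convex polynomials (Lemma 3.1). Section 4 proves the main result.

Several ingredients come from elsewhere. A Gaussian average minus a log-determinant is the objective of Gaussian variational inference. Its stationarity condition appears in Opper and Archambeau [20], and its convexity in a Cholesky factor in Challis and Barber [7]. Our directions resemble the natural gradient steps used in that field [12]. The parameter updates follow the usual short-step scheme [19, 21]. Since central paths can behave badly even for smooth data [8], we use Tikhonov regularization to select a primal limit. The argument for the dual limit adapts the classical one for the analytic center [14].

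Convex polynomials have also been studied directly. Slot, Steurer and Wiedmer [22] proved that they can be approximately minimized over polyhedra in polynomial time, using the ellipsoid method. Cutting plane methods take $O(n\log(1/\varepsilon))$ iterations, up to logarithmic factors [23]. Nesterov [18] gave linearly convergent second-order methods for convex quartics, with a rate governed by a condition number. We know of no earlier deterministic method with explicitly computable iterations and a square-root bound, even for all convex quartics.

We use the following notation. The vector of ones is $e$, and $X=\operatorname{diag}(x)$. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm, and $\|\cdot\|_F$ the Frobenius norm. The lower triangular part of $B$, including the diagonal, is $\operatorname{tril}(B)$. For a symmetric matrix $H$ we write $H[u]=u^{\mathrm T}Hu$. Expectation is denoted by $\mathbb E$, and $z$ is always a standard Gaussian vector in $\mathbb R^n$. Constants in $O(\cdot)$ are absolute unless we say otherwise.

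## 2. Description of the problem and the algorithm

Let $f^*$ be the optimal value of (P), and let $s(x,y)=\nabla f(x)-A^{\mathrm T}y$. We call $(x,y)$ *strictly feasible* if $Ax=b$, $x>0$ and $s(x,y)>0$. Our assumptions are those of [15].

**Assumption 2.1.** The function $f$ is convex and twice continuously differentiable on $\mathbb R^n$.

**Assumption 2.2.** The $m\times n$ matrix $A$ has rank $m<n$, and a strictly feasible pair $(x_0,y_0)$ is given.

If $(x,y)$ is strictly feasible with slack $s$, convexity gives $f(x')\ge f(x)+s^{\mathrm T}(x'-x)$ for all feasible $x'$. Hence $f(x)-f^*\le x^{\mathrm T}s$. The Tanabe–Todd–Ye potential used in [15] is

$$\phi(x,s)=q\log x^{\mathrm T}s-\sum_{i=1}^n\log x_is_i,\qquad q>n.$$

Put

$$s_0=s(x_0,y_0),\qquad \gamma=x_0^{\mathrm T}s_0,\qquad c_i=2\gamma/(s_0)_i,\qquad R=\|c\|.$$

Every feasible $x$ satisfies $s_0^{\mathrm T}x\le f(x)-f(x_0)+\gamma$, and therefore

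$$0\le x\le\frac{f(x)-f(x_0)+\gamma}{2\gamma}\,c. \tag{2.1}$$

In particular, the optimal set is nonempty and compact, $f^*\ge f(x_0)-\gamma$, and $x_0\le c/2$.

For a tolerance $\varepsilon\in(0,\gamma]$, define

$$\ell=1+\log\frac\gamma\varepsilon,\qquad \lambda=\frac{\varepsilon}{R^2},\qquad \mu=\frac{\varepsilon}{4n\ell},\qquad F(x)=f(x)+\frac\lambda2\|x-c\|^2 .$$

The algorithm seeks a feasible $x>0$ such that

$$x\le c,\qquad \min_y\big\|X(\nabla F(x)-A^{\mathrm T}y)-\mu e\big\|\le\frac{\mu}{2\ell}. \tag{2.2}$$

We center the regularization at $c$ because, when $x\le c$, removing it can only increase the dual slack.

Fix an integer $d\ge2$. Let $\xi$ be a finitely supported random vector with $\|\xi\|\le2\sqrt{nd}$ whose moments of order at most $d$ agree with those of $z$. The product of $d$-point Gauss–Hermite rules is one choice, and Carathéodory's theorem reduces its support to at most $\binom{n+d}{d}$ points. For $d=2$ the points $\pm\sqrt n\,e_i$ suffice, where the $e_i$ are the unit vectors.

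Let $\mathcal W$ be the set of pairs $w=(x,C)$ with $Ax=b$, $x>0$, and $C$ an $n\times n$ lower triangular matrix with positive diagonal. Let $\mathcal U$ be the space of pairs $u=(\Delta x,\Delta C)$ with $A\Delta x=0$ and $\Delta C$ lower triangular. For parameters $t,\kappa>0$ and $\beta\ge1$, define

$$g(x)=tF(x)+\frac\kappa2\|x-x_0\|^2,$$

$$\Phi(x,C)=\mathbb E\,g(x+C\xi)-\beta\sum_i\log x_i-\sum_i\log C_{ii}. \tag{2.3}$$

Since $\mathbb E\|\Delta x+\Delta C\xi\|^2=\|\Delta x\|^2+\|\Delta C\|_F^2$, the function $\Phi$ is strongly convex with modulus $t\lambda+\kappa$. Its level sets in $\mathcal W$ are compact.

We measure directions at $w$ in the norm

$$\|u\|_w^2=\nabla^2_{xx}\Phi(w)[\Delta x]+d^4\|C^{-1}\Delta C\|_F^2 . \tag{2.4}$$

The search direction minimizes $\nabla\Phi(w)^{\mathrm T}u+\frac12\|u\|_w^2$ over $\mathcal U$. It is given by

$$\big(\mathbb E\nabla^2g(x+C\xi)+\beta X^{-2}\big)\Delta x-A^{\mathrm T}\Delta y=\beta X^{-1}e-\mathbb E\nabla g(x+C\xi),\qquad A\Delta x=0, \tag{2.5a}$$

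$$\Delta C=d^{-4}\,C\operatorname{tril}\big(I-C^{\mathrm T}\mathbb E[\nabla g(x+C\xi)\xi^{\mathrm T}]\big). \tag{2.5b}$$

System (2.5a) is the usual barrier Newton system with averaged derivatives. If $u$ is this direction and $N(w)=\|u\|_w$, then

$$\nabla\Phi(w)^{\mathrm T}u=-N(w)^2,\qquad |\nabla\Phi(w)^{\mathrm T}u'|\le N(w)\|u'\|_w\quad\text{for all }u'\in\mathcal U. \tag{2.6}$$

Finally, let $\omega\in(0,1/2]$ be an absolute constant, specified at the beginning of Section 4, and put

$$\delta=\omega d^{-5},\qquad \theta=\omega d^{-3}n^{-1/2}.$$

**Lifted barrier algorithm (LB algorithm).**

*Step 0.* Set $t=n/\gamma$ and $\beta=1$. Let $\kappa$ be the first of the numbers $4^jnd/R^2$, $j=1,2,\dots$, for which $w=(x_0,\kappa^{-1/2}I)$ satisfies $\|\nabla\Phi(w)\|^2\le\delta^2\kappa$. Start from this $w$.

*Step 1.* Compute $u$ by (2.5). If $N(w)\le\delta$, go to Step 3.

*Step 2 (Armijo rule).* Find the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that $w+\alpha u\in\mathcal W$ and $\Phi(w+\alpha u)\le\Phi(w)-\frac12\alpha N(w)^2$. Replace $w$ by $w+\alpha u$ and go to Step 1.

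*Step 3.* Carry out the first of the following instructions that applies, and then go to Step 1.

- (i) If $\kappa>R^{-2}$, multiply $\kappa$ by $1-\theta$.
- (ii) If $t<1/\mu$, replace $t$ by $\min\{(1+\theta)t,1/\mu\}$.
- (iii) If (2.2) holds, stop and return $x_\varepsilon=x$, the minimizer $y_\varepsilon$ in (2.2), and $s_\varepsilon=s(x_\varepsilon,y_\varepsilon)$. Otherwise multiply both $t$ and $\beta$ by $1+\theta$.

An *iteration* is one execution of Step 1. Note that $\beta=1$ in cases (i) and (ii), while $\beta=\mu t$ in case (iii).

The data enter our bound through the logarithm of

$$\Lambda=2+\frac{R\|\nabla f(x_0)\|+LR^2}{\gamma}+R\|X_0^{-1}e\|,\qquad L=\max_{\|x-x_0\|\le R}\|\nabla^2f(x)\|.$$

The algorithm uses neither $L$ nor $\Lambda$.

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold, and let $d\ge2$.*

(a) *For every $\varepsilon\in(0,\gamma]$, the LB algorithm stops. The pair $(x_\varepsilon,y_\varepsilon)$ is strictly feasible, and*

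$$x_\varepsilon^{\mathrm T}s_\varepsilon\le\varepsilon,\qquad \phi(x_\varepsilon,s_\varepsilon)\le(q-n)\log\varepsilon+n\log(8n\ell).$$

*In particular, $\phi(x_\varepsilon,s_\varepsilon)\to-\infty$ as $\varepsilon\to0$, for every $q>n$.*

(b) *As $\varepsilon\to0$, the points $(x_\varepsilon,y_\varepsilon,s_\varepsilon)$ converge to a solution $(\bar x,\bar y,\bar s)$ of the Karush–Kuhn–Tucker conditions of* (P). *The point $\bar x$ is the optimal solution nearest to $c$.*

(c) *If $f$ is a polynomial of degree at most $d$, the number of iterations is*

$$O\Big(d^8\sqrt n\,\log\frac{nd\Lambda\gamma}{\varepsilon}\Big).$$

*Moreover, Step 0 makes $O(\log(nd\Lambda))$ trials and each Armijo search makes $O(1)$ trials.*

Running the algorithm with tolerances $\varepsilon_k\to0$ therefore yields a strictly feasible sequence that satisfies both conclusions of [15, Theorem 2.1], converges, and drives the potential to $-\infty$. The proof of Theorem 2.1 is given at the end of Section 4.

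## 3. Analysis of Gaussian averages of convex polynomials

In this section $d\ge2$. We use three classical facts about a polynomial $p$ of degree at most $d$. For the first two see [4, Section 5.1], and for the third see [11, Chapter 5].

- *Markov's inequality.* If $|p|\le1$ on an interval of length at least one, then $|p'|\le2d^2$ and $|p''|\le4d^4$ there.
- *Chebyshev's inequality.* If $|p|\le1$ on $[-1,1]$, then $|p(\tau)|\le(2\tau)^d$ for $\tau\ge1$.
- *Hypercontractivity.* If $p$ is defined on $\mathbb R^n$ and $\|p\|_r=(\mathbb E|p(z)|^r)^{1/r}$, then $\|p\|_r\le(r-1)^{d/2}\|p\|_2$ for $r\ge2$.

The first lemma bounds a Hessian in terms of a gradient, with no dependence on the dimension.

**Lemma 3.1.** *Let $P$ be a convex polynomial on $\mathbb R^n$ of degree at most $d$ that is even in each variable. If $\nabla P(e)=e$, then $\nabla^2P(e)\preceq600\,d^4I$.*

**Proof.** Write $M=\nabla^2P(e)$ and assume that $P(e)=0$. By convexity and evenness, $P(v)$ is nondecreasing in each $|v_i|$. In particular, $\nabla P\ge0$ on $\mathbb R^n_+$. Convexity also gives $P(v)\ge e^{\mathrm T}(v-e)$.

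Let $a\in[0,1]^n$ be supported on a set $S$ with $k\ge1$ elements. For $\sigma\in[0,1]$ we have $-k\le P(e-\sigma a)\le0$. Markov's inequality gives

$$a^{\mathrm T}Ma\le4d^4k. \tag{3.1}$$

Next let $a'\in[0,1]^n$ be supported on a set of $l\ge k$ elements disjoint from $S$. We claim that

$$a^{\mathrm T}Ma'\le12d^3\sqrt{kl}\,(k/l)^{1/(2d)}. \tag{3.2}$$

Let $e_S$ be the indicator vector of $S$. For $\sigma\in[0,1]$ define

$$\chi_\sigma(\tau)=P\big(e+(\tau-1)e_S-\sigma a'\big).$$

This is an even convex polynomial in $\tau$, and

$$-2l\le\chi_\sigma(0)\le\chi_\sigma(\tau)\le\chi_0(\tau).$$

Since $-k\le\chi_0\le0$ on $[-1,1]$, Chebyshev's inequality gives $\chi_0(\tau)\le k(2\tau)^d$ for $\tau\ge1$.

Put $\tau_0=\frac12(l/k)^{1/d}$. If $\tau_0\ge2$, then $\chi_\sigma(\tau_0)\le l$, and convexity gives $\chi_\sigma'(1)\le3l/(\tau_0-1)\le6l/\tau_0$. If $\tau_0<2$, Markov's inequality on $[-1,1]$ gives $\chi_\sigma'(1)\le4d^2l\le8d^2l/\tau_0$. In both cases,

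$$\chi_\sigma'(1)\le\Theta:=16d^2\,l\,(k/l)^{1/d}.$$

Now consider the polynomial $\pi(\sigma)=a^{\mathrm T}\nabla P(e-\sigma a')$. On $[0,1]$ it satisfies $0\le\pi(\sigma)\le\chi_\sigma'(1)\le\Theta$. Also $\pi(0)\le k$ and $\pi'(0)=-a^{\mathrm T}Ma'$. Taylor's formula and Markov's inequality give

$$0\le\pi(\sigma)\le k-\sigma\,a^{\mathrm T}Ma'+2d^4\Theta\sigma^2 .$$

Taking $\sigma=d^{-2}\sqrt{k/\Theta}\le1$ yields $a^{\mathrm T}Ma'\le3d^2\sqrt{k\Theta}$, which is (3.2). Exchanging $a$ and $a'$ shows that (3.2) also holds when $k>l$, because then $l/k<k/l$.

We combine these estimates by a dyadic decomposition, as in the Marcinkiewicz interpolation theorem [3]. Let $v\ge0$. For $j\in\mathbb Z$, let $k_j$ be the number of entries of $v$ in $(2^{-j-1},2^{-j}]$, and put $\alpha_j=2^{-j}\sqrt{k_j}$. Then $\sum_j\alpha_j^2\le4\|v\|^2$. For nonempty groups $i<j$,

$$\alpha_i\alpha_j(k_i/k_j)^{1/(2d)}=2^{-(j-i)/d}\alpha_i^{1+1/d}\alpha_j^{1-1/d}\le2^{-(j-i)/d}(\alpha_i^2+\alpha_j^2).$$

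Using (3.1), (3.2) and $\sum_{r\ge1}2^{-r/d}\le d/\log2$, we obtain

$$v^{\mathrm T}Mv\le\Big(4d^4+\frac{48d^4}{\log2}\Big)\sum_j\alpha_j^2\le300d^4\|v\|^2 .$$

Since $M\succeq0$, splitting a general $v$ into its positive and negative parts costs a further factor of at most two. □

**Lemma 3.2.** *Let $g$ be a convex polynomial of degree at most $d$ with $\mathbb E\nabla^2g(z)=I$. For $h\in\mathbb R^n$ and $B\in\mathbb R^{n\times n}$, define the seminorm*

$$Q(h,B)=\big(\mathbb E\,\nabla^2g(z)[h+Bz]\big)^{1/2}.$$

*Then*

$$Q(h,0)=\|h\|,\qquad Q(0,B)\le25d^2\|B\|_F,\qquad Q(h,B)\ge\tfrac12\|B-B^{\mathrm T}\|_F .$$

**Proof.** The first statement is immediate. Let $T_{ijk}$ and $T_{ijkl}$ be the expectations of the third and fourth partial derivatives of $g$ at $z$. Gaussian integration by parts gives

$$Q(h,B)^2=\|h\|^2+2\sum T_{ijk}h_iB_{jk}+\|B\|_F^2+\sum T_{ijkl}B_{ik}B_{jl}.$$

Both tensors are symmetric in all their indices. Hence, if $B_s$ and $B_a$ are the symmetric and antisymmetric parts of $B$,

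$$Q(h,B)^2=Q(h,B_s)^2+\|B_a\|_F^2. \tag{3.3}$$

This proves the third statement.

Write $B_s=U\operatorname{diag}(a)U^{\mathrm T}$ with $U$ orthogonal, and set $P(v)=\mathbb E\,g(U\operatorname{diag}(v)z)$. This polynomial is convex and even in each variable. Integration by parts gives $\nabla P(e)=e$. By rotation invariance and Lemma 3.1,

$$Q(0,B_s)^2=\nabla^2P(e)[a]\le600d^4\|B_s\|_F^2.$$

The second statement now follows from (3.3). □

**Lemma 3.3.** *Let $p\ge0$ be a polynomial of degree at most $d$. If $\|B\|_F\le\frac12$ and $a=26d(\|h\|+\|B\|_F)$, then*

$$\exp(-a)\,\mathbb E\,p(z)\le\mathbb E\,p(h+z+Bz)\le\exp(a)\,\mathbb E\,p(z).$$

**Proof.** Hölder's inequality gives $\|p\|_2\le\|p\|_1^{1/3}\|p\|_4^{2/3}$, so hypercontractivity yields $\|p\|_2\le3^d\|p\|_1$. Interpolating once more, we get

$$\|p\|_{1+1/d}\le\|p\|_1^{1-2/(d+1)}\|p\|_2^{2/(d+1)}\le9\|p\|_1. \tag{3.4}$$

For $\tau\in[0,1]$, put $p_\tau(v)=p(\tau h+(I+\tau B)v)$ and $(h',B')=(I+\tau B)^{-1}(h,B)$. Then

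$$\frac{\mathrm d}{\mathrm d\tau}\mathbb E\,p_\tau(z)=\mathbb E\,\nabla p_\tau(z)^{\mathrm T}(h'+B'z)=\mathbb E\,p_\tau(z)\psi(z),$$

where $\psi(z)=h'^{\mathrm T}z+z^{\mathrm T}B'z-\operatorname{tr}B'$. The polynomial $\psi$ has degree at most two, so

$$\|\psi\|_{d+1}\le d\|\psi\|_2\le2\sqrt2\,d\,(\|h\|+\|B\|_F).$$

By Hölder's inequality and (3.4) applied to $p_\tau$, the derivative has absolute value at most $a\,\mathbb E\,p_\tau(z)$. Integration over $[0,1]$ completes the proof. □

These lemmas give the stability result on which the iteration bound rests.

**Theorem 3.1.** *There are absolute constants $c_0\in(0,1]$ and $K\ge1$ with the following property. Let $g$ be a convex polynomial of degree at most $d$, let $\beta\ge1$, and suppose that $w_*=(x_*,C_*)$ minimizes the function (2.3) over $\mathcal W$. Put $\|u\|_*^2=\nabla^2\Phi(w_*)[u]$ and $\rho=c_0d^{-3}$. Then*

$$C_*^{\mathrm T}\,\mathbb E\nabla^2g(x_*+C_*z)\,C_*=I. \tag{3.5}$$

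*Moreover, every $w\in w_*+\mathcal U$ with $\|w-w_*\|_*\le\rho$ lies in $\mathcal W$ and satisfies, for all $u\in\mathcal U$,*

$$\tfrac12\|u\|_*^2\le\nabla^2\Phi(w)[u]\le2\|u\|_*^2, \tag{3.6}$$

$$K^{-1}\|u\|_*^2\le\|u\|_w^2\le Kd^4\|u\|_*^2. \tag{3.7}$$

**Proof.** Since $g$ has degree at most $d$, we may replace $\xi$ by $z$ in (2.3). Let $\tilde g(v)=g(x_*+C_*v)$. For lower triangular $B$, stationarity in the direction $(0,C_*B)$ and integration by parts give

$$\operatorname{tr}\big(B^{\mathrm T}\mathbb E\nabla^2\tilde g(z)\big)=\operatorname{tr}B.$$

As $\mathbb E\nabla^2\tilde g(z)$ is symmetric, it equals $I$. This is (3.5).

Let $Q$ be the seminorm of Lemma 3.2 for $\tilde g$. Write $u=(\Delta x,\Delta C)=(C_*h,C_*B)$, where $B$ is lower triangular. Then

$$\|u\|_*^2=Q(h,B)^2+\sum_iB_{ii}^2+\beta\|X_*^{-1}\Delta x\|^2. \tag{3.8}$$

Lemma 3.2 gives $Q(h,B)^2\ge\frac12\sum_{i>j}B_{ij}^2$, and hence $\|B\|_F^2\le2\|u\|_*^2$. It also gives $\|h\|\le Q(h,B)+25d^2\|B\|_F$. Therefore

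$$\|h\|+d^2\|B\|_F=O(d^2)\|u\|_*. \tag{3.9}$$

Write $w-w_*=(C_*h_0,C_*B_0)$. By (3.9),

$$\|h_0\|+d^2\|B_0\|_F=O(c_0/d). \tag{3.10}$$

We take $c_0$ small enough that $\|B_0\|_F\le\frac12$. By (3.8), each $x_i$ and each $C_{ii}$ changes by a factor in $[1-\rho,1+\rho]$ between $w_*$ and $w$. Thus $w\in\mathcal W$, and the Hessians of the logarithmic terms change by factors $1+O(c_0)$.

The remaining part of $\nabla^2\Phi(w)[u]$ is $\mathbb E\,\nabla^2\tilde g(Y)[h+Bz]$, where $Y=h_0+z+B_0z$. Put $J=B(I+B_0)^{-1}$. Then $\|J\|=O(\|u\|_*)$ and

$$h+Bz=h+BY-J(h_0+B_0Y).$$

So the remaining part equals $\mathbb E\,p(Y)$, where

$$p(v)=\nabla^2\tilde g(v)\big[(h-Jh_0)+(B-JB_0)v\big]$$

is a nonnegative polynomial of degree at most $d$. Lemma 3.3 and (3.10) give

$$\mathbb E\,p(Y)=(1+O(c_0))\,Q(h-Jh_0,\,B-JB_0)^2 .$$

By the triangle inequality, Lemma 3.2 and (3.10),

$$|Q(h-Jh_0,B-JB_0)-Q(h,B)|\le\|J\|\big(\|h_0\|+25d^2\|B_0\|_F\big)=O(c_0)\|u\|_* .$$

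Altogether $\nabla^2\Phi(w)[u]=(1+O(c_0))\|u\|_*^2$. This proves (3.6) for a sufficiently small absolute $c_0$.

Finally, apply (3.6) to $(\Delta x,0)$, and note that $C^{-1}\Delta C=(I+B_0)^{-1}B$. It follows that $\|u\|_w^2$ is within an absolute factor of

$$\|h\|^2+\beta\|X_*^{-1}\Delta x\|^2+d^4\|B\|_F^2 .$$

The left inequality of (3.7) now follows from (3.8) and Lemma 3.2. The right one follows from (3.8) and (3.9). □

## 4. Proof of the main result

We fix $\omega=c_0/(80\sqrt K)$ and keep the notation $\rho=c_0d^{-3}$. Then

$$4\sqrt K\,d^2\delta\le\rho/16,\qquad 5\sqrt n\,\theta\le\rho/16. \tag{4.1}$$

For $0<\nu\le\gamma/n$, let $\hat x(\nu)$ minimize $F_\nu(x)=F(x)-\nu\sum_i\log x_i$ over $\{Ax=b,\ x>0\}$. Its optimality condition gives $F(\hat x(\nu))\le F(x_0)+n\nu$, so that $f(\hat x(\nu))\le f(x_0)+\varepsilon/2+n\nu$. By (2.1),

$$\hat x(\nu)\le\tfrac54c,\qquad \hat x(\mu)\le\tfrac78c. \tag{4.2}$$

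We write $\Phi=\Psi_1+\Psi_2+\Psi_3+\Psi_4$, with the convex terms

$$\Psi_1=\tfrac\kappa2\big(\|x-x_0\|^2+\|C\|_F^2\big),\qquad \Psi_2=t\,\mathbb E F(x+C\xi),$$

$$\Psi_3=-\beta\sum_i\log x_i,\qquad \Psi_4=-\sum_i\log C_{ii}.$$

**Lemma 4.1.** *Under Assumptions 2.1 and 2.2, the LB algorithm stops. The value of $\kappa$ chosen in Step 0 satisfies $\log(\kappa R^2)=O(\log(nd\Lambda))$.*

**Proof.** At a trial point of Step 0, the gradients of $\Psi_1$ and $\Psi_4$ cancel, and $\|C\xi\|\le R$. The random variables $1,\xi_1,\dots,\xi_n$ are orthonormal, so Bessel's inequality gives $\|\nabla\Psi_2\|^2\le t^2\,\mathbb E\|\nabla F(x_0+C\xi)\|^2$. Hence

$$R\|\nabla\Phi\|\le\frac n\gamma\big(R\|\nabla f(x_0)\|+LR^2+2\varepsilon\big)+R\|X_0^{-1}e\|\le n\Lambda .$$

Thus a trial succeeds once $\kappa R^2\ge(n\Lambda/\delta)^2$, which proves the second statement.

For fixed parameters, the iterates stay in a compact level set of $\Phi$. On this set the directions are bounded, and $\nabla^2\Phi$ is bounded on a neighborhood of it. As long as $N(w)>\delta$, the Armijo stepsizes are therefore bounded away from zero, and each step lowers $\Phi$ by a fixed amount. So Step 3 is always reached. Cases (i) and (ii) occur only finitely often.

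Suppose that case (iii) occurs infinitely often. From its first occurrence on, $\kappa$ is fixed and $\beta=\mu t$, while $t\to\infty$. The function $\Phi_0=(\Psi_2+\Psi_3)/t$ does not depend on $t$. The quantity

$$\Phi_0(w)+t^{-1}\big(\Psi_1(w)+\Psi_4(w)-\min(\Psi_1+\Psi_4)\big)$$

increases neither in Step 2 nor in Step 3. So $\Phi_0$ is bounded above along the iterates. Consequently $C$ stays bounded, and $x$ stays in a compact subset of the positive orthant.

At each visit to Step 3, apply (2.6) with $u'=(0,C)$. Strong convexity of $g$ gives $\mathbb E\nabla g(x+C\xi)^{\mathrm T}C\xi\ge t\lambda\|C\|_F^2$, so

$$t\lambda\|C\|_F^2-n\le\delta d^2\sqrt n .$$

Thus $C\to0$ along these visits.

Next take $u'=(h,0)$ with $Ah=0$ and $\|h\|=1$. Here $\|u'\|_w^2/t$ is bounded uniformly in $h$. Dividing (2.6) by $t$, we see that the projection of $\nabla F_\mu(x)$ onto the null space of $A$ tends to zero. By strong convexity, $x\to\hat x(\mu)$. By (4.2) and continuity, the test (2.2) eventually holds. This is a contradiction. □

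In the next three lemmas, $f$ is a polynomial of degree at most $d$. The symbols $w_*$ and $\|\cdot\|_*$ refer to the current parameters, and $D(w)=\Phi(w)-\Phi(w_*)$.

**Lemma 4.2.** *If $D(w)\le\rho^2/16$ at Step 1, then Step 3 is reached within $O(d^4\log d)$ iterations, at a point with $\|w-w_*\|_*\le\rho/16$. All stepsizes taken are at least $1/(4K)$.*

**Proof.** Let $r=\|w-w_*\|_*$. By (3.6), $D(w)\ge r^2/4$ whenever $r\le\rho$. By convexity, $D(w)\le\rho^2/16$ therefore implies $r\le\rho/2$. Step 2 preserves this condition.

Let $u$ be the search direction and $N=N(w)$. Relations (3.6) and (3.7) give

$$N^2=-\nabla\Phi(w)^{\mathrm T}u\le2r\|u\|_*\le2\sqrt K\,rN .$$

Hence $N^2\le16K\,D(w)$ and $\|u\|_*\le K\rho$. For $\alpha\le1/(2K)$, the point $w+\alpha u$ stays in the ball of radius $\rho$, and

$$\Phi(w+\alpha u)\le\Phi(w)-\alpha N^2+\alpha^2KN^2\le\Phi(w)-\tfrac12\alpha N^2 .$$

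So the stepsize is at least $1/(4K)$, and $\Phi$ drops by at least $N^2/(8K)$.

On the other hand, convexity, (2.6) and (3.7) give

$$r^2/4\le D(w)\le\nabla\Phi(w)^{\mathrm T}(w-w_*)\le\sqrt K\,d^2rN.$$

Thus $r\le4\sqrt Kd^2N$ and $D(w)\le4Kd^4N^2$. Each step therefore multiplies $D$ by at most $1-1/(32K^2d^4)$.

The loop ends no later than when $16KD\le\delta^2$. Since $\rho/\delta=O(d^2)$, this takes $O(d^4\log d)$ iterations. At the end, $r\le4\sqrt Kd^2\delta\le\rho/16$ by (4.1). □

**Lemma 4.3.** *For all parameter values generated by the algorithm, $\kappa\|x_*-x_0\|^2\le7n$. If $\kappa\le R^{-2}$ and $\nu=\beta/t$, then also*

$$F_\nu(x_*)-F_\nu(\hat x(\nu))\le2n/t. \tag{4.3}$$

**Proof.** Let $Y=x_*+C_*z$ and let $x$ be feasible. Take expectations in $g(x)\ge g(Y)+\nabla g(Y)^{\mathrm T}(x-Y)$. Stationarity of $w_*$ shows that $\mathbb E\nabla g(Y)-\beta X_*^{-1}e$ lies in the range of $A^{\mathrm T}$, and that $\mathbb E\nabla g(Y)^{\mathrm T}C_*z=n$. With Jensen's inequality we obtain

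$$g(x_*)+\beta e^{\mathrm T}X_*^{-1}(x-x_*)\le g(x)+n. \tag{4.4}$$

If $\kappa>R^{-2}$, then $t=n/\gamma$ and $\beta=1$. Taking $x=x_0$ gives

$$\tfrac\kappa2\|x_*-x_0\|^2\le t(F(x_0)-f^*)+2n\le\tfrac72n.$$

If $\kappa\le R^{-2}$, take $x=\hat x(\nu)$ and use $\log a\le a-1$ in (4.4). By (4.2),

$$t\big(F_\nu(x_*)-F_\nu(\hat x(\nu))\big)+\tfrac\kappa2\|x_*-x_0\|^2\le\tfrac\kappa2\|\hat x(\nu)-x_0\|^2+n\le2n .$$

Both terms on the left are nonnegative, and the lemma follows. □

**Lemma 4.4.** *Suppose that $\|w-w_*\|_*\le\rho/16$ and that Step 3 changes $\Phi$ into $\Phi'$. Then $\Phi'(w)-\min_{\mathcal W}\Phi'\le\rho^2/16$.*

**Proof.** We have $\Phi'=\Phi+\theta'\Psi$ with $|\theta'|\le\theta$. Here $\Psi$ is $\Psi_1$, $\Psi_2$ or $\Psi_2+\Psi_3$ in cases (i), (ii) and (iii), respectively. In each case $0\preceq\nabla^2\Psi\preceq\nabla^2\Phi$.

We measure gradients at $w_*$ in the norm dual to $\|\cdot\|_*$ on $\mathcal U$. Since $\nabla^2g\succeq\kappa I$, relation (3.5) gives $\kappa\|C_*\|_F^2\le n$. Together with Lemma 4.3 and $\nabla^2\Phi\succeq\kappa I$, this bounds the norm of $\nabla\Psi_1$ by $\sqrt{8n}$. The norms of $\nabla\Psi_3$ and $\nabla\Psi_4$ are at most $\sqrt{\beta n}$ and $\sqrt n$.

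The four gradients sum to zero on $\mathcal U$. In case (ii) we have $\beta=1$ and $\nabla\Psi=-\nabla(\Psi_1+\Psi_3+\Psi_4)$. In case (iii) we have $\nabla\Psi=-\nabla(\Psi_1+\Psi_4)$. So the norm of $\nabla\Psi(w_*)$ is at most $5\sqrt n$ in all three cases. By (4.1), the norm of $\nabla\Phi'(w_*)$ is at most $\rho/16$.

For $r=\|v-w_*\|_*\le\rho$, relation (3.6) and $\theta\le\frac12$ now give

$$-\frac{\rho r}{16}+\frac{r^2}8\le\Phi'(v)-\Phi'(w_*)\le\frac{\rho r}{16}+\frac{3r^2}2 .$$

The lower bound is positive at $r=\rho$. So $\Phi'$ attains its minimum inside the ball, and this minimum is at least $\Phi'(w_*)-\rho^2/128$. At $v=w$ the upper bound is at most $5\rho^2/512$. The sum of the two deviations is less than $\rho^2/16$. □

**Proof of Theorem 2.1.** (a) The algorithm stops by Lemma 4.1. Put $\tilde s_\varepsilon=\nabla F(x_\varepsilon)-A^{\mathrm T}y_\varepsilon$. By (2.2),

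$$\Big|\frac{(x_\varepsilon)_i(\tilde s_\varepsilon)_i}{\mu}-1\Big|\le\frac1{2\ell},\qquad s_\varepsilon=\tilde s_\varepsilon+\lambda(c-x_\varepsilon)\ge\tilde s_\varepsilon>0. \tag{4.5}$$

Hence the output is strictly feasible, and

$$x_\varepsilon^{\mathrm T}s_\varepsilon\le\tfrac32n\mu+\tfrac14\lambda R^2\le\varepsilon.$$

Every product $(x_\varepsilon)_i(s_\varepsilon)_i$ is at least $\mu/2=\varepsilon/(8n\ell)$, which gives the bound on $\phi$.

(b) Let $\bar x$ be the optimal solution nearest to $c$. By convexity,

$$F(x_\varepsilon)-F(\bar x)\le\tilde s_\varepsilon^{\mathrm T}(x_\varepsilon-\bar x)\le\tfrac32n\mu.$$

Since $f(x_\varepsilon)\ge f(\bar x)$, it follows that

$$\|x_\varepsilon-c\|^2\le\|\bar x-c\|^2+\frac{3R^2}{4\ell}.$$

As $\varepsilon\to0$ we have $\ell\to\infty$, and every limit point of $x_\varepsilon$ is optimal by (a). Therefore $x_\varepsilon\to\bar x$.

As in [15, Lemma 4.1], the inequality $(s_\varepsilon-s_0)^{\mathrm T}(x_\varepsilon-x_0)\ge0$ gives $x_0^{\mathrm T}s_\varepsilon\le\gamma+\varepsilon$. So $s_\varepsilon$ is bounded. Let $s'$ and $s''$ be two of its limit points. Both are nonnegative, orthogonal to $\bar x$, and of the form $\nabla f(\bar x)-A^{\mathrm T}y$. Hence

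$$(s''-s')^{\mathrm T}x_\varepsilon=(s''-s')^{\mathrm T}\bar x=0\quad\text{for all }\varepsilon. \tag{4.6}$$

Let $\mathcal I=\{i\mid s_i'\ne s_i''\}$. Divide (4.6) by $\mu$ and pass to a sequence along which $s_\varepsilon\to s'$. By (4.5), $(x_\varepsilon)_i/\mu$ tends to $1/s_i'$ if $s_i'>0$, and to $+\infty$ otherwise. If $i\in\mathcal I$ and $s'_i=0$, the coefficient $s_i''-s_i'$ is positive, so the sum would tend to $+\infty$. Thus $s_i'>0$ on $\mathcal I$, and

$$\sum_{i\in\mathcal I}\frac{s_i''-s_i'}{s_i'}=0 .$$

Exchange $s'$ and $s''$ and add the two identities. This gives $\sum_{i\in\mathcal I}(s_i''-s_i')^2/(s_i's_i'')=0$, so $\mathcal I$ is empty. Thus $s_\varepsilon$ converges. So does $y_\varepsilon$, because $A$ has full row rank. The limit satisfies the Karush–Kuhn–Tucker conditions by (a).

(c) By strong convexity, Step 0 ensures that $D(w)\le\delta^2/2\le\rho^2/16$. Lemmas 4.2 and 4.4 then apply alternately throughout the run. So $O(d^4\log d)$ iterations precede each execution of Step 3, and each Armijo search makes $O(1)$ trials. It remains to count the executions of Step 3.

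By Lemma 4.1, Step 0 makes $O(\log(nd\Lambda))$ trials, and case (i) occurs $O(\theta^{-1}\log(nd\Lambda))$ times. Case (ii) occurs $O(\theta^{-1}\log(4\ell\gamma/\varepsilon))$ times.

Consider case (iii) at the point $w=(x,C)$. Put $\hat x=\hat x(\mu)$ and $\eta=\sqrt{n/(t\mu)}$. We show that the algorithm stops if

$$\eta\le\frac{\varepsilon}{35\,n\ell^2\Lambda\gamma}. \tag{4.7}$$

With $r_i=(x_*)_i/\hat x_i$, relation (4.3) and the optimality of $\hat x$ give

$$\tfrac\lambda2\|x_*-\hat x\|^2+\mu\sum_i(r_i-1-\log r_i)\le2\mu\eta^2 .$$

Since $\eta\le1/35$, every $r_i$ is at most $2$, and then $r_i-1-\log r_i\ge(r_i-1)^2/4$. Lemma 4.2 also gives

$$t\lambda\|x-x_*\|^2+t\mu\|X_*^{-1}(x-x_*)\|^2\le\|w-w_*\|_*^2\le1.$$

Combining these estimates and using $\mu/\lambda\le R^2/4$, we obtain

$$\|x-\hat x\|\le\tfrac32\eta R,\qquad \|\hat X^{-1}x-e\|\le5\eta .$$

By (4.2), $x\le\frac78(1+5\eta)c\le c$. In particular, both $x$ and $\hat x$ lie within distance $R$ of $x_0$. Let $\hat y$ satisfy $\nabla F(\hat x)-A^{\mathrm T}\hat y=\mu\hat X^{-1}e$. Then

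$$\|X(\nabla F(x)-A^{\mathrm T}\hat y)-\mu e\|\le\tfrac32\eta(L+\lambda)R^2+5\eta\mu\le\frac{11\,n\ell\Lambda\gamma}{\varepsilon}\,\eta\mu\le\frac\mu{2\ell}.$$

So (2.2) holds, as claimed.

At the first occurrence of case (iii) we have $t\mu=1$. Hence (4.7) is reached after $O(\theta^{-1}\log(n\Lambda\gamma/\varepsilon))$ occurrences. Since $\theta^{-1}=O(d^3\sqrt n)$, the total number of iterations is

$$O\big(d^7(\log d)\sqrt n\,\log(nd\Lambda\gamma/\varepsilon)\big),$$

which proves (c). □

## 5. Remarks

For a polynomial of degree at most $d$ given by its coefficients, the support of $\xi$ need never be formed. The moments $m_\alpha=\mathbb E(x+Cz)^\alpha$ obey the Gaussian recursion (cf. [10])

$$m_{\alpha+e_i}=x_im_\alpha+\sum_j(CC^{\mathrm T})_{ij}\,\alpha_j\,m_{\alpha-e_j}.$$

Also $\mathbb E[\nabla g(x+Cz)z^{\mathrm T}]=\mathbb E[\nabla^2g(x+Cz)]\,C$. All quantities in (2.3) and (2.5) can therefore be computed with a number of real operations polynomial in $\binom{n+d}{d}$. Apart from this, an iteration solves (2.5a) and at most one least squares problem.

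Theorem 2.1 has several limitations. It concerns a new algorithm and gives no rate for the algorithms of [15]. The intermediate iterates are primal feasible, but dual feasibility is guaranteed only for the output. Part (c) requires a polynomial that is convex on all of $\mathbb R^n$, and no rate is claimed for other objectives. The gain over cutting plane methods is in the number of iterations; we claim none in total arithmetic. We have not tried to optimize the power of $d$.

We close with an example showing why the variable $C$ is needed in Theorem 3.1.

**Example.** Let $f(x)=(x_1-1)^4$, with the constraint $x_1+x_2=2$. In the variable $v=x_1-1$, the ordinary barrier function is

$$tv^4-\log(1-v^2).$$

Its minimizer is $v=0$, where the second derivative equals $2$. At any other point the second derivative exceeds $12tv^2$. Hence (3.6) fails on every ball whose radius is independent of $t$, and this family of functions is not self-concordant with a uniform constant.

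Averaging in $v$ with a scalar $C$, and omitting the regularization, gives instead

$$t(v^4+6v^2C^2+3C^4)-\log(1-v^2)-\log C .$$

The minimizer has $v=0$ and $C=(12t)^{-1/4}$, where the second derivative in $v$ is $C^{-2}+2$. A ball of fixed radius in the Hessian norm now has width of order $C$. On that scale the curvature $12t(v^2+C^2)$ varies only by a bounded factor.
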